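\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[left=3cm,right=3cm,bottom=3cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\inte}{int}

\title{Sharp Error Bounds for Gaussian Process Surrogate Models\\ in Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing the forward model of an inverse problem by a surrogate with value error $\epsilon$ and derivative error $\epsilon'$ displaces the identified parameter. Semler and Weiser bounded the displacement by $O(\epsilon+\epsilon')$ for twice continuously differentiable models with small residual. We determine its order under the assumption behind Gaussian process regression, that the forward model is drawn from the process. Let the kernel be Mat\'ern of order $\nu>1$ or squared exponential ($\nu=\infty$), and put $\kappa=\min\{\nu,2\}$. At any fixed confidence level, the global minimizers for all surrogates have error
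\[
O\big(\min\{\epsilon^{1/\kappa},\,(\epsilon+\epsilon')^{1/(\kappa-1)}\}\big).
\]
No small residual, convexity or second derivatives are required, and the order is sharp for every $\nu\ne2$. For $\nu<2$ the bound is superlinear in $\epsilon+\epsilon'$, and for the Mat\'ern $3/2$ kernel it is quadratic. We deduce an error bound in terms of the posterior variance alone and find the optimal order of the simulation work. Adaptive designs beat all static designs by a power of the tolerance if $1<\nu<2$, and by at most a constant factor if $2<\nu<\infty$.
\end{abstract}

\section{Introduction}

Parameter identification recovers a parameter $p$ from a measurement $y^m$ of a model response $y(p)$, typically by minimizing a regularized least squares functional. If every evaluation of $y$ requires a simulation and many data sets have to be processed, one builds a surrogate $y_\D$ in advance and minimizes with it instead. Gaussian process regression (GPR) is a common choice. To decide which simulations are worth running, one has to know how the error of the surrogate is passed on to the minimizer.

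Semler and Weiser \cite[Thm.~3.1, Cor.~3.1.1]{SW23} treat models that are $C^2$ near a minimizer $p^*$ with small residual. If the surrogate has small errors $\epsilon$ in the values and $\epsilon'$ in the derivatives, they obtain a local minimizer $p_\D$ of the surrogate problem with
\begin{equation}\label{eq:old}
|p_\D-p^*|\le C(\epsilon+\epsilon').
\end{equation}
For their algorithm they replace $\epsilon$ by the GPR standard deviation and take $\epsilon'$ proportional to $\epsilon$. They leave the reliability of this estimator open, and they observe numerically that adaptive designs save work. The bound \eqref{eq:old} also underlies their gradient-enhanced method \cite{SW24}, and Yao et al.\ \cite[Prop.~2.2]{Yao} prove a bound of the same form for strongly convex objectives on function spaces. Related work concerns the approximation of the posterior distribution \cite{ST,Villani} and the cost of multilevel GPR \cite{STK}.

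Bounds like \eqref{eq:old} come from quadratic growth of the objective. Quadratic growth also gives an error $O(\sqrt\epsilon)$ without derivative information \cite[Sec.~4.4]{BS}, and it is a generic property in many problem classes \cite{DIL}. For Gaussian objectives, there are estimates for the gap between competing maxima \cite{BFS} and for the distance between near-maximizers \cite{Ota}, and M\"onch \cite{Moench} describes rough fractional Brownian motion near its maximum. A least squares objective built from a Gaussian forward model is not Gaussian, however, and its random part degenerates where the residual vanishes.

In this paper we take the forward model to be a sample of the Gaussian process, as the GPR method of \cite{SW23} does, and we allow any $C^1$ mean. We cover both kernel families proposed there: Mat\'ern kernels of order $\nu>1$, and the squared exponential, written $\nu=\infty$. Theorem~\ref{th:main} replaces \eqref{eq:old} by
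\begin{equation}\label{eq:new}
|p_\D-p^*|\le C\min\{\epsilon^{1/\kappa},(\epsilon+\epsilon')^{1/(\kappa-1)}\},\qquad \kappa=\min\{\nu,2\}.
\end{equation}
This holds for global minimizers, at any fixed confidence level, for all surrogates at once. The small residual condition and the bound on second derivatives are gone, and there is a matching lower bound for $\nu\neq2$. For $\nu\ge2$ we obtain \eqref{eq:new} by adapting the known arguments just mentioned. The main contribution is the range $1<\nu<2$. There the model is not $C^2$ and \eqref{eq:old} does not apply, yet the error is of \emph{smaller} order than both $\epsilon+\epsilon'$ and $\sqrt\epsilon$. The reason is that a rough objective grows like $|p-p^*|^\nu$ around its minimizer.

For GPR surrogates with posterior standard deviation at most $\sigma$, we then prove an error of order $\sigma^{\max\{1/\nu,1-1/\nu\}}$, for every design and without logarithmic factors (Corollary~\ref{cor:gpr}). Finally, we find the optimal order of the work, in the work model of \cite{SW23}, for static and for adaptive designs (Theorem~\ref{th:work}). All these statements refer to the probability given by the Gaussian process. Without a nondegeneracy assumption, no rate can hold for every fixed forward model.

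Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} establishes the growth of the objective, the error bounds, and the work bounds. Section~\ref{sec:examples} contains examples.

\section{Parameter identification with surrogate models}\label{sec:setting}

We write $|\cdot|$ for Euclidean and operator norms, $y_p$ for the derivative of $y$, and $B(q,r)$ for a closed ball. Bounds on a ball refer to its intersection with the parameter set. Positive constants $c,C$ may change from line to line. They may depend on the problem data and on parameters fixed before, but never on a radius, a tolerance or a design.

\subsection{Forward problem}

The parameter set $\X\subset\R^d$ is compact and convex with nonempty interior. After scaling, its diameter is at most $1$. The forward model is
\[
y=\mu+Z:\X\to\R^m .
\]
Here $\mu\in C^1(\X;\R^m)$ is arbitrary, and $Z$ is a centered stationary Gaussian process on $\R^d$ with covariance $k(p,q)S$ for a positive definite $S\in\R^{m\times m}$. The kernel $k$ is Mat\'ern of order $1<\nu<\infty$ or squared exponential, with any fixed hyperparameters. The paths of $Z$ lie in the H\"older space $C^\beta(\X)$ for every $\beta<\nu$. Let $\HH$ be the Cameron--Martin space of $Z$ on $\X$.

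For finite $\nu$ the spectral density of $k$ is comparable to $(1+|\omega|^2)^{-\nu-d/2}$. Thus $\HH=H^{\nu+d/2}(\X)^m$ with equivalent norms \cite{Wendland}. This space embeds into the H\"older--Zygmund space of order $\nu$, and interpolation \cite{Triebel} gives
\begin{equation}\label{eq:interp}
\|g\|_{C^\beta}\le C\|g\|_\infty^{1-\beta/\nu}\|g\|_\HH^{\beta/\nu},\qquad 0<\beta<\nu .
\end{equation}
Let $\psi\in C_c^\infty(\R^d)$ and $0<h\le1$. If the functions $\psi_l=\psi((\cdot-x_l)/h)$ have disjoint supports, then
\begin{equation}\label{eq:bumps}
\Big\|\sum_l v_l\psi_l\Big\|_\HH\le Ch^{-\nu}\Big(\sum_l|v_l|^2\Big)^{1/2},\qquad v_l\in\R^m .
\end{equation}
Indeed, scaling gives the factor $h^{d/2-n}$ for the $H^n(\R^d)$ norm with integer $n$, and one interpolates in $n$.

We use standard facts on Gaussian measures \cite{Bogachev,AT}, including the inequalities of Anderson, Dudley and Fernique. The standard deviation of a continuous linear functional is its supremum over the Cameron--Martin unit ball. Translation by an element $b$ of the Cameron--Martin space gives an equivalent law, whose density has second moment $\exp(\|b\|^2)$. By Cauchy--Schwarz, for a measurable set $F$ of paths,
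\begin{equation}\label{eq:CM}
\PP(y+b\in F)\le \exp(\|b\|^2/2)\,\PP(y\in F)^{1/2}.
\end{equation}

\subsection{Inverse problem}

As in \cite{SW23}, the likelihood and the parameter prior are Gaussian with covariances $\Sigma_l$ and $\Sigma_p$. Multiplying all outputs by $\Sigma_l^{-1/2}$ preserves our class of models, so we take $\Sigma_l=I$. The maximum posterior estimate $p^*$ minimizes over $\X$ the objective
\[
J(p)=J(p;y^m)=\tfrac12|f(p)|^2+\Phi(p),\qquad f=y-y^m,\quad \Phi(p)=\tfrac12(p-p^0)^T\Sigma_p^{-1}(p-p^0).
\]
Until Section~\ref{sec:work}, the data $y^m\in\R^m$ are arbitrary and fixed.

A surrogate is any continuous map $y_\D:\X\to\R^m$. Substituting it for $y$ gives the objective $J_\D$, and $p_\D$ denotes a global minimizer of $J_\D$, chosen measurably when necessary. Put $e=y_\D-y$. The functions $\sqrt{2J}$ and $\sqrt{2J_\D}$ differ pointwise by at most $|e|$. Since $J_\D(p_\D)\le J_\D(p^*)$, we obtain
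\begin{equation}\label{eq:value}
J(p_\D)-J(p^*)\le \max_\X\sqrt{2J}\;\big(|e(p_\D)|+|e(p^*)|\big).
\end{equation}
If $e$ is $C^1$, we can instead integrate the gradient of $J_\D-J=e\cdot f+|e|^2/2$ along the segment $[p^*,p_\D]$. This gives
\begin{equation}\label{eq:slope}
J(p_\D)-J(p^*)\le |p_\D-p^*|\max_{[p^*,p_\D]}\big(|e_p|\,|f+e|+|y_p|\,|e|\big).
\end{equation}

\subsection{Gaussian process surrogates}\label{sec:gpr}

\paragraph{Designs.}
A design $\D$ is a finite sequence of points $p_i\in\X$, not necessarily distinct, with tolerances $\epsilon_i>0$. It returns the values $y(p_i)+\epsilon_i\zeta_i$ with independent standard normal $\zeta_i\in\R^m$. In an \emph{adaptive} design, each choice and the decision to stop may depend on earlier values and on independent random numbers. A \emph{static} design is chosen, possibly at random, before any value is seen. We count the random numbers as part of the training data.

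\paragraph{Inference.}
Given the training data, $y$ is Gaussian, with the same law as if the design had been fixed. Its mean is the GPR surrogate $y_\D$, and its Cameron--Martin norm is
\begin{equation}\label{eq:postnorm}
\|g\|_\D^2=\|g\|_\HH^2+\sum_i\epsilon_i^{-2}|g(p_i)|^2 .
\end{equation}
We write $\sigma_\D(p)^2$ for the trace of the posterior covariance at $p$.

\section{Error and work estimates}\label{sec:main}

By \eqref{eq:value} and \eqref{eq:slope}, the reconstruction error is governed by the growth of $J$ around $p^*$. We therefore begin with that growth.

\subsection{Growth of the objective}

\paragraph{Quadratic growth.}
The first lemma adapts a known device for proving generic quadratic growth, namely second order differentiability of the optimal value; compare \cite{DIL}.

\begin{lemma}\label{lem:quadratic}
Let $1<\nu\le\infty$. Almost surely, $J$ has a unique minimizer $p^*$, the residual $f(p^*)$ is nonzero, and $J(p)-J(p^*)\ge c^*|p-p^*|^2$ on $\X$ for a random $c^*>0$.
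\end{lemma}
\begin{proof}
If $f$ vanishes at a minimizer, then $J_p=\Phi_p$ there. By the first order condition, this point is the unique minimizer of $\Phi$ on the convex set $\X$. That point is deterministic, so $f$ vanishes there with probability zero.

Let $g=1$ for finite $\nu$, and $g=k(\cdot,0)>0$ for $\nu=\infty$. For $\vartheta=(w,T)\in\R^m\times\R^{m\times d}$ the function $b_\vartheta(p)=g(p)(w+Tp)$ lies in $\HH$. For $\nu=\infty$ this follows by differentiating $k(p,q)$ at $q=0$. Let $V(\vartheta)$ be the minimum of the objective for the model $y+b_\vartheta$. The function $V(\vartheta)-C|\vartheta|^2$ is a minimum of concave functions, hence concave. By Alexandrov's theorem \cite{EG}, $V$ has a second order expansion at almost every $\vartheta$. By Fubini's theorem, it has one almost surely at some fixed $\vartheta$. As $y+b_\vartheta$ and $y$ have equivalent laws, it has one almost surely at $\vartheta=0$.

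Put $v=gf$ and $a(p)=(v(p),v(p)p^T)$. There is a random $C'$ such that for small $\vartheta$ and all $p\in\X$,
\[
V(0)+V'(0)\cdot\vartheta-C'|\vartheta|^2\le V(\vartheta)\le J(p)+a(p)\cdot\vartheta+C|\vartheta|^2 .
\]
Since $a$ is bounded, we may take $\vartheta=t(V'(0)-a(p))$ with a small $t>0$ independent of $p$. This gives $J(p)-\min J\ge \frac t2|a(p)-V'(0)|^2$. In particular $V'(0)=a(p^*)$ for any minimizer $p^*$. Finally,
\[
v(p^*)(p-p^*)^T=\big(v(p)p^T-v(p^*)p^{*T}\big)-\big(v(p)-v(p^*)\big)p^T ,
\]
so $|v(p^*)|\,|p-p^*|\le C|a(p)-a(p^*)|$. As $v(p^*)\ne0$, growth and uniqueness follow.
\end{proof}

For $M\ge1$ let $G_M$ be the event that $p^*$ is unique, that $\sqrt{2J}\le M$ and $|y_p|\le M$ on $\X$, and that some component of $f(p^*)$ has modulus at least $2/M$. Then $\PP(G_M)\to1$ as $M\to\infty$. On $G_M$, one of the $2m$ signed coordinate vectors $u\in\R^m$ satisfies
\begin{equation}\label{eq:direction}
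u\cdot f\ge\rho:=1/M\quad\text{on }B(p^*,M^{-2}).
\end{equation}

\paragraph{Growth of order $\nu$.}
Now let $\nu<\infty$ and fix $M$. With $\min\emptyset=\infty$, define
\[
\gamma(r)=\min_{|p-p^*|\ge r}J(p)-J(p^*),\qquad
A(h)=1+\sup_{r\ge h,\;t>0}t^{-1/2}\,\PP\big(G_M,\ \gamma(r)\le tr^\nu\big).
\]
We will show that $A$ is bounded. The next lemma says that growth on scales above $h$ keeps $p^*$ away from exceptionally large fluctuations on scale $h$. The proposition after it derives growth from this property, and the two estimates together bound $A$ in terms of its own square root.

Let $\F$ be a $\sigma$-field. We say that a random field $X\ge0$ on $\X$ \emph{has scale $h$ given $\F$} if
\begin{equation}\label{eq:scale}
\EE\Big[\sup_{B(q,h)}(h^{-\nu}X)^{8d}\,\Big|\,\F\Big]\le C_0\qquad\text{for all }q\in\X .
\end{equation}
In all applications $C_0$ is independent of $h$. The proof below uses the dyadic shell argument familiar from M-estimation \cite{KP}.

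\begin{lemma}\label{lem:local}
Let $y_\D$ and $p_\D$ be $\F$-measurable, and let $Y=|y_\D-y|$ and $X$ have scale $h$ given $\F$. Then, for $K\ge1$,
\[
\PP\big(G_M,\ |p_\D-p^*|\ge Kh\big)\le CA(h)K^{-\nu/4},\qquad
\EE\big[1_{G_M}X(p^*)\big]\le CA(h)h^\nu ,
\]
where $C$ depends only on $C_0,M,d,\nu$.
\end{lemma}
\begin{proof}
Put $X^*=\sup_p h^{-\nu}X(p)(1+|p-p_\D|/h)^{-\nu/8}$, and define $Y^*$ likewise. Let $\{q_l\}$ be a maximal $h$-separated subset of $\X$. Since $p_\D$ is $\F$-measurable and $\nu>1$,
\[
\EE\big[(X^*)^{8d}+(Y^*)^{8d}\,\big|\,\F\big]\le C\sum_l(1+|q_l-p_\D|/h)^{-d\nu}\le C .
\]
Let $D=|p_\D-p^*|/h$. On $G_M$, \eqref{eq:value} gives $\gamma(Dh)\le2MY^*h^\nu(1+D)^{\nu/8}$. If $K\le D<2K$ and $Y^*\le K^{3\nu/8}$, it follows that $\gamma(Kh)\le CK^{-\nu/2}(Kh)^\nu$. Hence
\[
\PP(G_M,\ K\le D<2K)\le CK^{-3\nu/8}+CA(h)K^{-\nu/4}.
\]
Summing over $K,2K,4K,\dots$ proves the first claim. It implies $\EE[1_{G_M}(1+D)^{3\nu/16}]\le CA(h)$. Since $X(p^*)\le h^\nu X^*(1+D)^{\nu/8}$ and $A\ge1$, H\"older's inequality with exponents $3$ and $3/2$ proves the second.
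\end{proof}

Step~2 of the next proof is an isolation argument. It follows the winner gap estimate of Beier and V\"ocking \cite{BV} and the anti-concentration bounds for Gaussian maxima in \cite{CCK}.

\begin{proposition}\label{prop:gap}
Let $1<\nu<\infty$. For every $M\ge1$ there is $C$ such that
\begin{equation}\label{eq:gap}
\PP\big(G_M,\ \gamma(r)\le tr^\nu\big)\le C\sqrt t\qquad\text{for all }r,t>0 .
\end{equation}
For every $\beta>\nu$ there is almost surely a random $c^*>0$ such that
\begin{equation}\label{eq:as}
J(p)-J(p^*)\ge c^*|p-p^*|^\beta\qquad\text{on }\X .
\end{equation}
\end{proposition}
\begin{proof}
Let $t\le1$ and $r\le r_1$, where $r_1\le M^{-2}$ is a small constant.

\emph{Step 1: splitting off scale $r$.}
For a shift $\omega\in\{0,\frac13,\frac23\}^d$ consider the nonempty sets among
\[
Q_l=\X\cap\tfrac{r}{\sqrt d}\big(l+\omega+[\tfrac18,\tfrac78]^d\big),\qquad l\in\mathbb Z^d ,
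\]
which we call cores. There are at most $Cr^{-d}$ of them, each of diameter less than $r$. A real number has distance less than $1/8$ from $\mathbb Z+\omega_i$ for at most one of the three values of $\omega_i$. So for any two points of $\X$, some shift puts both into cores. The event in \eqref{eq:gap} is therefore contained in $\bigcup_\omega E_\omega$, where $E_\omega$ is the event that $G_M$ holds, $p^*$ lies in a core, and $J\le J(p^*)+tr^\nu$ somewhere in another core.

Fix $\omega$. Take $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\psi=1$ on $[\frac18,\frac78]^d$, and put $\psi_l(p)=\psi(\sqrt d\,p/r-l-\omega)$. By \eqref{eq:bumps} there is a constant $c_0$ such that, with $a=c_0r^\nu$, the map $(v_l)\mapsto a\sum v_l\psi_l$ is a contraction into $\HH$. We choose $r_1$ so that $a\le\rho/2$. For independent standard normal $\xi_l\in\R^m$, the covariance of $a\sum\xi_l\psi_l$ is then dominated by that of $Z$. Without changing the law of $y$, we may thus write
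\[
y=\tilde y+a\sum_l\xi_l\psi_l ,
\]
where $\tilde y$ is a continuous Gaussian process independent of the $\xi_l$. Put $X=|y-\tilde y|$. On $Q_l$ we have $y=\tilde y+a\xi_l$.

\emph{Step 2: isolation.}
Let $J_l=\min_{Q_l}J$ and $J_l^-=\min_{l'\ne l}J_{l'}$. The events $\Omega_l=\{J_l<J_l^-\}$ are disjoint. For $\lambda\ge1$ and a signed coordinate vector $u$, let
\[
E_{l,u}=\big\{|\xi_l|\le\lambda,\ \ u\cdot f\ge\rho\text{ on }Q_l,\ \ 0\le J_l^--J_l\le tr^\nu\big\}.
\]
Condition on $\tilde y$ and on all coordinates of the $\xi_{l'}$ except $x=u\cdot\xi_l$. This fixes $J_l^-$. For $p\in Q_l$ we have $\partial_xJ(p)=a\,u\cdot f(p)$ and $\partial_x(u\cdot f(p))=a$. Let $I$ be the set of values of $x$ for which $E_{l,u}$ occurs, and let $x_1\in I$.

On $[x_1,\infty)$, $J_l$ increases at rate at least $a\rho$. Hence $I$ has diameter at most $t/(c_0\rho)$. On $[x_1-1,x_1]$, $J_l$ is strictly increasing because $a\le\rho/2$. Hence $\Omega_l$ occurs for all $x\in[x_1-1/\lambda,x_1)$. As $|x_1|\le\lambda$, the normal density $\varphi$ is at least $\exp(-3/2)\varphi(x_1)$ on this interval. So $\varphi(x_1)$ is at most $C\lambda$ times the conditional probability of $\Omega_l$. Integrating over $x_1\in I$ and over the conditioning gives $\PP(E_{l,u})\le C\lambda t\,\PP(\Omega_l)$.

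If $E_\omega$ occurs and $X(p^*)\le a\lambda$, then some $E_{l,u}$ occurs, by \eqref{eq:direction}. Summing over $l$ and $u$ yields
\begin{equation}\label{eq:isolation}
\PP(E_\omega)\le C\lambda t+\PP\big(G_M,\ X(p^*)>a\lambda\big).
\end{equation}

\emph{Step 3: closing the estimate.}
In the definition of $A$, values $t>1$ contribute at most $1$ and radii $r>1$ contribute nothing. Radii $r\in(r_1,1]$ contribute at most $r_1^{-\nu/2}$ times as much as $r=r_1$, since $\gamma$ is nondecreasing. It is therefore enough to consider $t\le1$ and $r\le r_1$.

The last term in \eqref{eq:isolation} is at most $\PP(\max_l|\xi_l|>\lambda)\le Cr^{-d}/\lambda$. The choice $\lambda=t^{-1/2}$ shows that $A(h)<\infty$ for every $h>0$.

A ball of radius $r$ meets a bounded number of the supports of the $\psi_l$, so $X$ has scale $r$ given $\tilde y$. Lemma~\ref{lem:local}, applied to the surrogate $\tilde y$, and Markov's inequality bound the last term in \eqref{eq:isolation} by $CA(r)/\lambda$. The choice $\lambda=\sqrt{A(r)/t}$ gives $\PP(E_\omega)\le C\sqrt{A(r)t}$. As $A$ is nonincreasing, we conclude that
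\[
A(h)\le C\sqrt{A(h)}\qquad\text{for }h\le r_1 .
\]
Since $A(h)$ is finite, $A(h)\le C^2$, which is \eqref{eq:gap}.

For \eqref{eq:as}, apply the Borel--Cantelli lemma on each $G_M$ with $r=2^{-j}$ and $t=2^{-j(\beta-\nu)}$. The finitely many exceptional $j$ only affect $c^*$, because $\gamma(r)>0$ for all $r>0$.
\end{proof}

\paragraph{A matching upper estimate.}
For lower bounds on the error we need to know that $J$ grows no faster. Recall that $\kappa=\min\{\nu,2\}$.

\begin{lemma}\label{lem:flat}
Let $\nu\ne2$ and $\mu\in C^2$. For every $\eta>0$ there is $K$ such that for each $r\in(0,1]$, with probability at least $1-\eta$,
\[
|J_p(p)-J_p(p^*)|\le Kr^{\kappa-1}\qquad\text{for all }p\in B(p^*,r).
\]
\end{lemma}
\begin{proof}
For $\nu>2$ this holds because $J$ is almost surely $C^2$. Let $\nu<2$ and $h_j=2^{-j}$. Write $Z=\sum_{j\ge0}Z_j$, where the $Z_j$ are independent and carry the frequencies $|\omega|\le1$ for $j=0$ and $2^{j-1}<|\omega|\le2^j$ otherwise. The spectral measures of $h_j^{-\nu}Z_j(h_j\,\cdot)$ are supported in the unit ball and have bounded mass. By Sobolev embedding, $\sup_{B(q,2h_j)}|\nabla^lZ_j|$ has $L^N(\PP)$ norm at most $C_Nh_j^{\nu-l}$ for $l\le2$ and every finite $N$.

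Let $T_j=\sum_{i\ge j}Z_i$, and take $N\ge8d$ with $d/N<\nu-1$. Covering $B(q,2h_j)$ by balls of radius $h_i$ gives, for $l=0,1$,
\[
\Big\|\sup_{B(q,2h_j)}|\nabla^lT_j|\Big\|_{L^N(\PP)}\le C\sum_{i\ge j}h_i^{\nu-l}(h_j/h_i)^{d/N}\le Ch_j^{\nu-l}.
\]
Thus $|T_j|$ and $X_j(p)=\sup_{B(p,h_j)}(h_j|\nabla T_j|+h_j^2|\nabla^2Z_j|)$ have scale $h_j$ given $Z_0,\dots,Z_{j-1}$. Lemma~\ref{lem:local} for the surrogate $y-T_j$ and Proposition~\ref{prop:gap} give $\EE[1_{G_M}X_j(p^*)]\le Ch_j^\nu$. For $p\in B(p^*,h_n)$,
\[
|Z_p(p)-Z_p(p^*)|\le h_n\sum_{j<n}h_j^{-2}X_j(p^*)+2h_n^{-1}X_n(p^*).
\]
Since $\nu<2$, the right side has expectation at most $Ch_n^{\nu-1}$ on $G_M$. In $J_p=(\mu_p+Z_p)^Tf+\Phi_p$, the functions $\mu_p$, $f$ and $\Phi_p$ have Lipschitz constants at most $C$ on $G_M$. Choose $M$ large and $h_n/2<r\le h_n$, and apply Markov's inequality.
\end{proof}

We will move the minimizer by a local tilt. Fix $\chi\in C_c^\infty(\R^d)$ with support in $B(0,2)$ and $\chi(x)=x_1$ on $B(0,1)$. For a unit vector $u$ and $t>0$ put
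\begin{equation}\label{eq:b}
b=t\,h\,u\,\chi\big((\cdot-q)/h\big).
\end{equation}
Suppose that $r\le h$, and that $u\cdot f\ge\rho$ and $|y_p|\le M$ on $B(q,r)$. The objective $J^b$ of the model $y+b$ then satisfies
\begin{equation}\label{eq:tilt}
\partial_1J^b=\partial_1J+t\,u\cdot(f+b)+b\cdot\partial_1y\ge t\big(\rho-(t+M)r\big)-|J_p|\qquad\text{on }B(q,r).
\end{equation}

\subsection{Accuracy model}

\paragraph{Arbitrary surrogates.}
Consider surrogates with
\begin{equation}\label{eq:dev}
\|y_\D-y\|_{L^\infty(\X)}\le\epsilon,\qquad \|(y_\D)_p-y_p\|_{L^\infty(\X)}\le\epsilon' .
\end{equation}
For finite $\epsilon'$ the surrogate is understood to be $C^1$. For $\epsilon'=\infty$ it need only be continuous. It may depend on $y$ and $y^m$ in any way.

\begin{theorem}\label{th:main}
Let $1<\nu\le\infty$, $\kappa=\min\{\nu,2\}$, and
\[
R=\min\big\{\epsilon^{1/\kappa},\,(\epsilon+\epsilon')^{1/(\kappa-1)}\big\}.
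\]
For every $y^m\in\R^m$ and $\eta>0$ there are $c,C,\bar\epsilon>0$ such that the following holds for all $\epsilon>0$ and $\epsilon'\in[0,\infty]$.
\begin{enumerate}
\item[(a)] With probability at least $1-\eta$, every minimizer $p_\D$ for every surrogate satisfying \eqref{eq:dev} obeys
\[
|p_\D-p^*|\le CR .
\]
\item[(b)] Let $\nu\ne2$, $\mu\in C^2$ and $\epsilon\le\bar\epsilon$. With probability at least $1-\eta$, either $p^*\in\partial\X$, or there is a surrogate satisfying \eqref{eq:dev} for which $J_\D$ has no local minimizer in $B(p^*,cR)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We first find $M$ and $c_1>0$ such that for each $r>0$, with probability at least $1-\eta$, the event $G_M$ holds and
\begin{equation}\label{eq:growth}
J(p)-J(p^*)\ge c_1r^{\kappa-1}|p-p^*|\qquad\text{whenever }|p-p^*|\ge r .
\end{equation}
For $\kappa=2$ this follows from Lemma~\ref{lem:quadratic}. For $\nu<2$, apply \eqref{eq:gap} at the radii $2^jr$ with $t2^{-j(\nu-1)}$ in place of $t$, and sum over $j\ge0$. Outside a subset of $G_M$ of probability at most $C\sqrt t$, we get $\gamma(2^jr)>t2^jr^\nu$ for all $j$. This is \eqref{eq:growth} with $c_1=t/2$. Choose first $M$ large and then $t$ small.

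For $\epsilon>1$ the claim is trivial, as $R\ge1$. Otherwise suppose that $|p_\D-p^*|\ge r$ on this event. Combining \eqref{eq:growth} with \eqref{eq:value} and \eqref{eq:slope} gives
\[
c_1r^\kappa\le2M\epsilon,\qquad c_1r^{\kappa-1}\le(M+1)(\epsilon+\epsilon').
\]
For $r=CR$ with $C$ large, one of these inequalities fails.

(b) At an interior minimizer, $y_p^Tf+\Phi_p=0$. So $y_p(p^*)=0$ would force $p^*=p^0$ and $y_p(p^0)=0$, which has probability zero. Using this and Lemma~\ref{lem:flat}, choose $M$ and $K$ such that for each $r\le1$, with probability at least $1-\eta$, either $p^*\in\partial\X$ or the following three statements hold:
\begin{itemize}
\item $G_M$ occurs and $B(p^*,1/M)\subset\inte\X$;
\item $|y_p^Tu'|\ge1/M$ on $B(p^*,1/M)$ for some unit vector $u'$;
\item $|J_p|\le Kr^{\kappa-1}$ on $B(p^*,r)$.
\end{itemize}
Take $r=cR$ with $c$ and $\bar\epsilon$ small.

If $\epsilon'\ge\epsilon$, let $y_\D=y+b$ with $b$ from \eqref{eq:b}, where $q=p^*$, $h=r$, $t=4Kr^{\kappa-1}/\rho$, and $u$ is given by \eqref{eq:direction}. Then $|b|\le Cc^\kappa\epsilon\le\epsilon$ and $|b_p|\le Cc^{\kappa-1}\epsilon'\le\epsilon'$. By \eqref{eq:tilt}, $\partial_1J_\D\ge t\rho/2-Kr^{\kappa-1}>0$ on $B(p^*,r)$.

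If $\epsilon'<\epsilon$, let $y_\D=y+\epsilon u'$. The gradient of $J_\D$ is $J_p+\epsilon y_p^Tu'$. On $B(p^*,r)$ its norm is at least $\epsilon/M-2Kc^{\kappa-1}\epsilon>0$.

In both cases $B(p^*,r)$ lies in $\inte\X$ and contains no stationary point of $J_\D$.
\end{proof}

\begin{remark}
The minimizer is interior with positive probability, since the law of $y$ has full support in $C(\X;\R^m)$. So (b) shows that the order $R$ cannot be improved, even if one only asks for some nearby local minimizer as in \cite{SW23}. The proof of (a) is deterministic once \eqref{eq:growth} is known. The hypotheses of \cite[Thm.~3.1]{SW23} make the Hessian of $J$ positive definite at $p^*$, which gives \eqref{eq:growth} with $\kappa=2$ on a small ball. The same argument then recovers \eqref{eq:old}.
\end{remark}

\paragraph{GPR surrogates.}
For GPR the error can be bounded by the posterior standard deviation alone. No relation between $\epsilon$ and $\epsilon'$ has to be assumed.

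\begin{corollary}\label{cor:gpr}
Let $1<\nu<\infty$. For every $y^m$ and $\eta>0$ there is $C$ with the following property. For every $\sigma\in(0,1]$ and every adaptive design that ends with $\sigma_\D\le\sigma$ on $\X$, the GPR surrogate satisfies
\[
\PP\big(|p_\D-p^*|>C\sigma^{\max\{1/\nu,\,1-1/\nu\}}\big)\le\eta .
\]
\end{corollary}
\begin{proof}
Put $h=\sigma^{1/\nu}$, and let $\F$ be generated by the training data. Given $\F$, the error $e=y_\D-y$ is centered Gaussian. If $\|g\|_\D\le1$, then $\|g\|_\HH\le1$ and $\|g\|_\infty\le h^\nu$. By \eqref{eq:interp}, $\|g\|_{C^\beta}\le Ch^{\nu-\beta}$ for $0<\beta<\nu$. Fix $0<\alpha<\min\{1,\nu-1\}$. The entries of $h^{1-\nu}e_p$ then have bounded conditional variance, and their increments have conditional standard deviation at most $C(|p-q|/h)^\alpha$. By the inequalities of Dudley and Fernique, $X=|e|+h|e_p|$ has scale $h$ given $\F$.

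Lemma~\ref{lem:local} and Proposition~\ref{prop:gap} give $M$ and $K$ such that $G_M$ holds and $|p_\D-p^*|\le Kh$, with probability at least $1-\eta/3$. This is the claim for $\nu\le2$.

Let $\nu>2$. The ball $B(p_\D,Kh)$ is $\F$-measurable and is covered by boundedly many balls of radius $h$. By \eqref{eq:scale}, $X\le Ch^\nu$ on it with probability at least $1-\eta/3$. Then \eqref{eq:slope} gives $J(p_\D)-J(p^*)\le Ch^{\nu-1}|p_\D-p^*|$. With probability at least $1-\eta/3$, the constant $c^*$ of Lemma~\ref{lem:quadratic} exceeds a fixed positive number. Hence $|p_\D-p^*|\le Ch^{\nu-1}$ with probability at least $1-\eta$.
\end{proof}

\subsection{Work model}\label{sec:work}

Following \cite{SW23}, a design costs
\[
W(\D)=\sum_i\epsilon_i^{-2s},
\]
and computations with the surrogate are free. We consider $0<s\le1$, which includes the value $s=1/2$ used in the experiments there. For the rest of this section, $\X$ is a box, $p^0\in\inte\X$, $\mu=0$, $m\ge d$ and $\nu<\infty$.

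The design is carried out before the measurement is known. The data are then generated as $y^m=y(p^\dagger)+\delta$. Here $p^\dagger$ has any fixed distribution on $\X$, $\delta$ is standard normal, and both are independent of each other and of everything else. An estimator $\hat p$ is any measurable function of $y^m$ and the training data.

Let $W_{\rm stat}(\tau,\eta)$ be the infimum of all budgets $W$ for which some static design with $W(\D)\le W$ and some estimator achieve $\PP(|\hat p-p^*|>\tau)\le\eta$. Define $W_{\rm ad}(\tau,\eta)$ in the same way with adaptive designs.

\paragraph{Independent data.}
Let $\PP_0$ be the law under which $y^m$ is instead standard normal and independent of $y$ and the training data. On events determined by these variables, $d\PP/d\PP_0$ is a positive function of $(y,y^m)$ that does not depend on the design. So $\PP(E_n)\to0$ if and only if $\PP_0(E_n)\to0$, even if the design varies with $n$.

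Theorem~\ref{th:main}(a), Corollary~\ref{cor:gpr} and Lemma~\ref{lem:flat} remain valid under both laws. Indeed, along any sequence of tolerances, designs or radii, with constants tending to infinity, the failure probability tends to zero for each fixed $y^m$. By dominated convergence it tends to zero under $\PP_0$, and hence under $\PP$.

\paragraph{Resolved cells.}
Partition $\X$ into a grid of boxes with sides comparable to $h$. A cell is \emph{resolved} if $y$ has been evaluated with tolerance $h^\nu$ at its equispaced tensor product interpolation nodes of degree $\lfloor\nu\rfloor$. By the H\"older--Zygmund embedding, interpolation at these nodes has error at most $Ch^\nu\|g\|_\HH$ for $g\in\HH$, and its weights are bounded. GPR has the least mean square error among linear predictors. Therefore
\begin{equation}\label{eq:resolved}
\sigma_\D\le Ch^\nu\quad\text{on every resolved cell.}
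\end{equation}

\subsection{The design problem}

For $\nu<2$, a change of size $\tau^{\nu-1}$ in the data moves $p^*$ only by about $\tau$. The minimizers for most data therefore lie in about $\tau^{-d(\nu-1)}$ cells of width $\tau$, and an adaptive design can find these cells. This picture is borrowed from Burgers turbulence, where in one dimension the minimizers of a rough Gaussian potential plus a moving parabola form a set of fractional dimension \cite{Sinai,Molchan}. Our construction combines dyadic refinement, as in optimistic optimization \cite{GVM}, with a missing mass estimate in the spirit of \cite{Good}.

\begin{theorem}\label{th:work}
Under the assumptions of Section~\ref{sec:work}, let $\eta>0$ be sufficiently small and fixed. As $\tau\to0$,
\begin{align*}
W_{\rm stat}&\asymp\tau^{-d-2s\nu},& W_{\rm ad}&=\tau^{-d(\nu-1)-2s\nu+o(1)}&&\text{if }1<\nu<2,\\
W_{\rm stat}&\asymp\tau^{-(d+2s\nu)/(\nu-1)},& W_{\rm ad}&\asymp\tau^{-(d+2s\nu)/(\nu-1)}&&\text{if }2<\nu<\infty .
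\end{align*}
All upper bounds are attained by the GPR estimate $p_\D$.
\end{theorem}
\begin{proof}
It suffices to work under $\PP_0$. We write $z=y^m$ and define $h\ge\tau$ by $\tau=h^{\max\{1,\nu-1\}}$, so that $\tau^{\kappa-1}=h^{\nu-1}$.

\emph{Step 1: the static upper bound.}
Resolve all cells of a grid of width $ch$. This costs $Ch^{-d-2s\nu}$. For small $c$ it achieves the required accuracy, by \eqref{eq:resolved} and Corollary~\ref{cor:gpr}.

\emph{Step 2: work must be spent near $p^*$.}
Fix $T\in\R^{m\times d}$ with orthonormal columns. Let $E_0$ be the event that $\|y-T(\cdot-p^0)\|_{C^1}\le\delta_0$ and $|z|\le\delta_0$. Affine maps belong to $\HH$, so $\pi_0:=\PP_0(E_0)/4$ is positive. On $E_0$ we have $\Phi(p^*)\le J(p^0)\le2\delta_0^2$. We fix $\delta_0$ so small that, on $E_0$, $p^*$ lies in a fixed compact subset of $\inte\X$ and all $d$ singular values of $y_p$ are at least $1/2$.

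Call $p\in\X$ \emph{rich} if $\sum_{|p_i-p|\le3h}\epsilon_i^{-2s}>h^{-2s\nu}$. A maximal set of rich points at mutual distances greater than $6h$ has at most $Wh^{2s\nu}$ elements. So the rich points are covered by that many balls of radius $6h$. We claim that there is $\eta_0>0$ such that, for small $\tau$ and every design and estimator,
\begin{equation}\label{eq:rich}
\PP_0(E_0,\ p^*\text{ rich})\le\pi_0\quad\Longrightarrow\quad\PP_0(|\hat p-p^*|>\tau)\ge\eta_0 .
\end{equation}
Let $F=\{|\hat p-p^*|>\tau\}$. We may assume $\PP_0(F)\le\pi_0$. By Lemma~\ref{lem:flat} there are $M$ and $K$ for which the event
\[
E=E_0\cap G_M\cap F^c\cap\{p^*\text{ not rich}\}\cap\{|J_p|\le Kh^{\nu-1}\text{ on }B(p^*,2\tau)\}
\]
has probability at least $\pi_0$. Let $E_u$ be the part of $E$ on which \eqref{eq:direction} holds for $u$. Let $b$ be the tilt \eqref{eq:b} with $q=\hat p$ and $t=4Kh^{\nu-1}/\rho$. It is determined by the $\sigma$-field $\F$ of $z$ and the training data. On $E$ its support lies in $B(p^*,3h)$. By \eqref{eq:bumps}, \eqref{eq:postnorm} and $s\le1$,
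\[
\|b\|_\D^2\le C+Ch^{2\nu}\Big(\sum_{|p_i-p^*|\le3h}\epsilon_i^{-2s}\Big)^{1/s}\le C_1\qquad\text{on }E .
\]
On $E_u$, \eqref{eq:tilt} with $r=\tau$ shows that $J^b$ has no minimizer in $B(\hat p,\tau)$. Apply \eqref{eq:CM} to the posterior law, on the $\F$-measurable event $\{\|b\|_\D^2\le C_1\}$. It gives $\PP_0(E_u\mid\F)\le C\,\PP_0(F\mid\F)^{1/2}$. Taking expectations and summing over $u$ yields $\pi_0\le C\,\PP_0(F)^{1/2}$, which proves \eqref{eq:rich}.

\emph{Step 3: the adaptive lower bound.}
Let $\alpha=1$ if $\nu>2$, and let $0<\alpha<\nu-1$ be arbitrary otherwise. Then $y\in C^{1+\alpha}$. If $E_0$ holds and $p^*\in B(q,6h)$ with $q\in\X$, then $J_p(p^*)=0$ implies
\[
|y_p(q)^T(y(q)-z)+\Phi_p(q)|\le C(y)h^\alpha ,
\]
with $C(y)$ finite and independent of $q$. Condition on $y$ and the training data. By the bound on the singular values, this inequality and $E_0$ hold together with probability at most $C(y)h^{d\alpha}$, after enlarging $C(y)$. Hence
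\[
\PP_0(E_0,\ p^*\text{ rich})\le\EE\min\{1,\,C(y)Wh^{2s\nu+d\alpha}\}.
\]
This is at most $\pi_0$ if $Wh^{2s\nu+d\alpha}$ is below a small constant. For $\eta<\eta_0$, \eqref{eq:rich} gives $W_{\rm ad}\ge ch^{-d\alpha-2s\nu}$. Together with Step~1 and $W_{\rm ad}\le W_{\rm stat}$, this settles the case $\nu>2$. From now on $\nu<2$ and $h=\tau$.

\emph{Step 4: the static lower bound.}
For a static design, the set of rich points is independent of $p^*$ and has volume at most $CWh^{2s\nu+d}$. By \eqref{eq:rich} it suffices to show that the law of $p^*$ is absolutely continuous on $\inte\X$.

Fix $z$, a Borel null set $\mathcal N\subset\inte\X$, and $\beta\in(\nu,2)$. For $x\in\R^d$ let $P(x)$ be a minimizer for the model $y(\cdot+x)$, which has the same law as $y$. The point $q(x)=P(x)+x$ minimizes
\[
F_x(q)=\tfrac12|y(q)-z|^2+\Phi(q-x)\qquad\text{over }\X+x .
\]
For a fixed path $y$, let $\mathcal S$ be the set of all $x$ such that $P(x)\in\mathcal N$ and the shifted model satisfies \eqref{eq:as}. Let $x\in\mathcal S$ and $x'\to x$. By uniqueness, $P(x')\to P(x)\in\inte\X$. So eventually $q(x)$ and $q(x')$ are feasible for both problems. The difference $F_x-F_{x'}$ is affine with gradient $\Sigma_p^{-1}(x'-x)$, and therefore
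\[
c^*|q(x')-q(x)|^\beta\le F_x(q(x'))-F_x(q(x))\le C|x'-x|\,|q(x')-q(x)| .
\]
As $\beta<2$, we get $q(x')-q(x)=o(|x'-x|)$. Thus $|P(x')-P(x)|\ge|x'-x|/2$ for all $x'$ near $x$. It follows that $\mathcal S$ is a countable union of sets on which $P$ has a Lipschitz inverse. Since $P(\mathcal S)\subset\mathcal N$, the set $\mathcal S$ is null. Fubini's theorem and stationarity give $\PP_0(p^*\in\mathcal N)=0$.

\emph{Step 5: most minimizers lie in few cells.}
We may assume $\tau=2^{-n}$. Fix $0<\theta<\min\{1/4,\nu-1\}$ and put $\Lambda=\tau^{-\theta}$. Given $y$, call a data vector $z$ \emph{regular} if $|z|\le\Lambda$, its minimizer $p(z)$ is unique, and
\[
J(p;z)-J(p(z);z)\ge\Lambda^{-1}|p-p(z)|^\nu\qquad\text{whenever }|p-p(z)|\ge\tau .
\]
By \eqref{eq:as} with $\beta=\nu+\theta/2$, the measurement is regular with probability tending to one. Likewise $\|y\|_{C^{\nu-\theta}}\le\Lambda$ with probability tending to one, and we assume this bound from now on.

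Let $z$ be regular. Consider vectors $w$ with $|w|\le c\Lambda^{-3}$ whose projection onto the range of $y_p(p(z))$ has norm at most $c\Lambda^{-3}\tau^{\nu-1}$. For $r=|p-p(z)|\ge\tau$ and small $c$, Taylor's formula gives
\[
|w\cdot(y(p)-y(p(z)))|\le Cc\Lambda^{-2}\big(\tau^{\nu-1}r+r^{\nu-\theta}\big)<\Lambda^{-1}r^\nu .
\]
So all minimizers for the data $z+w$ lie within $\tau$ of $p(z)$. These data form a subset of $B(0,\Lambda+1)$ of volume at least $c\Lambda^{-3m}\tau^{d(\nu-1)}$. The subsets belonging to $2\tau$-separated points $p(z)$ are disjoint. Consequently, the minimizers of regular data can be divided into $N_0\le C\Lambda^{4m}\tau^{-d(\nu-1)}$ classes of diameter at most $\tau$.

Draw $N=\lceil\Lambda^{4m+1}\tau^{-d(\nu-1)}\rceil$ independent standard normal vectors $z_1,\dots,z_N$. Given $y$, let $\pi_1,\dots,\pi_{N_0}$ be the probabilities that $z$ is regular with $p(z)$ in the respective class. The probability that $z$ is regular and its class contains $p(z_i)$ for no regular $z_i$ is
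\[
\sum_{l=1}^{N_0}\pi_l(1-\pi_l)^N\le N_0/N\le C/\Lambda .
\]
So with probability tending to one, $z$ is regular and $|p(z)-p(z_i)|\le\tau$ for some regular $z_i$.

\emph{Step 6: the adaptive design.}
For $j=0,\dots,n$ fix a grid of width $2^{-j}\Lambda^{-4}$. For each $i=1,\dots,N$ in turn, run the rounds $j=0,\dots,n$. In round $(i,j)$, minimize the current GPR objective for the data $z_i$, and resolve all cells of grid $j$ within distance $4\cdot2^{-j}$ of the minimizer. The total work is at most
\begin{equation}\label{eq:total}
CN(n+1)\Lambda^{4d}(\tau\Lambda^{-4})^{-2s\nu}\le C\tau^{-d(\nu-1)-2s\nu-(4m+4d+18)\theta}.
\end{equation}

With probability tending to one, all intermediate surrogates and the final one satisfy
\begin{equation}\label{eq:uniform}
|y_\D-y|\le\Lambda(\sigma_\D+C\tau^3)\qquad\text{on }\X .
\end{equation}
To see this, condition on the current training data. The error $e$ is centered Gaussian with covariance dominated by that of $Z$. So $\sigma_\D$ has Lipschitz constant at most $C$. By the inequalities of Anderson and Fernique, $e$ has Lipschitz constant at most $\Lambda$, except with probability $C\exp(-c\Lambda^2)$. At each point of a $\tau^3$-net, $|e|\le\Lambda\sigma_\D$ holds with an exception of the same size. There are only polynomially many rounds and net points in $1/\tau$, so a union bound gives \eqref{eq:uniform}.

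Say that the design has \emph{depth $j$ at $q\in\X$} if, for each $l\le j$, all cells of grid $l$ that meet $B(q,2^{-l})$ are resolved. In that case \eqref{eq:resolved}, \eqref{eq:uniform} and $\tau^3\le\Lambda^{-4}\tau^\nu$ give
\[
|e(p)|\le C\Lambda^{-3}\max\{|p-q|,2^{-j}\}^\nu\qquad\text{for all }p\in\X .
\]
Let $z'$ be regular, and let the design have depth $j\le n$ at $p(z')$. If $r=|p_\D(z')-p(z')|\ge2^{-j}$, then \eqref{eq:value} and $\sqrt{2J}\le C\Lambda$ give $\Lambda^{-1}r^\nu\le C\Lambda^{-2}r^\nu$. This is false for small $\tau$. So depth $j$ at $p(z')$ implies
\begin{equation}\label{eq:depth}
|p_\D(z')-p(z')|<2^{-j}.
\end{equation}

Let $z_i$ be regular. We show by induction that after round $(i,j)$ the design has depth $j$ at every $q\in B(p(z_i),\tau)$. Round $(i,0)$ resolves all of grid $0$. For $j\ge1$, the center used in round $(i,j)$ lies within $2\cdot2^{-j}$ of $p(z_i)$, by \eqref{eq:depth}. The ball of radius $4\cdot2^{-j}$ around it therefore contains $B(q,2^{-j})$, which completes the induction.

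By Step~5, the final design has depth $n$ at $p(z)$ with probability tending to one. Then \eqref{eq:depth} gives $|p_\D-p^*|<\tau$. Since $\theta$ in \eqref{eq:total} is arbitrarily small, the proof is complete.
\end{proof}

\begin{remark}
For $\nu\ne2$ the exponent in Corollary~\ref{cor:gpr} cannot be increased, since otherwise uniform grids would violate the lower bound on $W_{\rm stat}$. For these Mat\'ern kernels, an error estimator that is linear in $\sigma_\D$ with bounded weight therefore underestimates the reconstruction error by an unbounded factor as $\sigma_\D\to0$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Two common kernels}

Take $d=2$ and $s=1/2$, as in the experiments of \cite{SW23}. The results give the following orders.

\begin{center}
\begin{tabular}{lcc}
\toprule
& Mat\'ern $3/2$ & Mat\'ern $5/2$\\
\midrule
error, arbitrary surrogate & $\min\{\epsilon^{2/3},(\epsilon+\epsilon')^2\}$ & $\min\{\epsilon^{1/2},\epsilon+\epsilon'\}$\\
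error, GPR surrogate & $\sigma^{2/3}$ & $\sigma^{3/5}$\\
work, best static design & $\tau^{-7/2}$ & $\tau^{-3}$\\
work, best adaptive design & $\tau^{-5/2+o(1)}$ & $\tau^{-3}$\\
\bottomrule
\end{tabular}
\end{center}

With static designs the rougher model is the more expensive one. With adaptive designs it is the cheaper one.

\subsection{Two deterministic models}

Let $\X=[-\frac12,\frac12]$ and $\Phi(p)=p^2/2$.

\paragraph{No rate holds for every model.}
For $y(p)=\sqrt{1-p^2}$ and $y^m=0$ the objective is constant. An arbitrarily small perturbation can then put the minimizer anywhere. Theorem~\ref{th:main} applies to this model once a Gaussian process of any positive amplitude is added, with constants that depend on the amplitude.

\paragraph{Surrogate minimizers need not be isolated.}
Let $y(p)=(p,0)$ and $y^m=(0,-1)$. This model satisfies the hypotheses of \cite[Thm.~3.1]{SW23}, because $y_{pp}=0$. Let $\psi$ be a smooth, even, compactly supported cutoff that equals $1$ near $0$ and is nonincreasing on $[0,\infty)$. The surrogate
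\[
y_\D(p)=\Big(p,\ \sqrt{1-2p^2\psi(p/h)}-1\Big)
\]
has $\epsilon=O(h^2)$ and $\epsilon'=O(h)$. Its objective is $J_\D(p)=\frac12+p^2(1-\psi(p/h))$, whose local minimizers form an interval. The local uniqueness asserted in that theorem thus needs a further hypothesis. For this reason Theorem~\ref{th:main} bounds all surrogate minimizers and does not claim that there is only one.

\section{Conclusion}

For forward models drawn from the Gaussian process, the reconstruction error is of order at most $\min\{\epsilon^{1/\kappa},(\epsilon+\epsilon')^{1/(\kappa-1)}\}$, without any small residual condition. This order is sharp for $\nu\ne2$. Below $\nu=2$, roughness holds the minimizer in place and makes the error superlinear in $\epsilon+\epsilon'$. It also concentrates the minimizers on a thin set, so that adaptive designs save a factor $\tau^{-d(2-\nu)+o(1)}$ in work.

We have not proved a matching lower bound at $\nu=2$. Our constants are not explicit, and the rates are asymptotic at fixed measurement noise and fixed hyperparameters. The work estimates rely on independent Gaussian evaluation errors and on the design constructed above. Whether the greedy strategy of \cite{SW23} attains the same order remains open.

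\end{document}
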